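# Universality of the First-Order Condition at 2-Regular Points and Lower Bounds for the Corank

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study which cones of objective gradients can satisfy the first-order necessary condition of Avakov, Arutyunov, and Izmailov at a 2-regular point. Finitely many auxiliary variables are allowed, provided that no nonzero tangent direction moves them alone. Every closed convex pointed semialgebraic cone with nonempty interior in $\mathbb R^d$, $d\ge3$, occurs, already with one inequality constraint. The corank needed in the worst case is of exact order $d^2$, whereas $3d-1$ suffices if 2-regularity is not required. For duals of cones over convex bodies given by one nonsingular polynomial inequality, the worst-case corank is $d$ or $d+1$.

## 1. INTRODUCTION

Consider the problem

$$f(x)\to\min,\qquad x\in D=\{x\in\mathbb R^n\mid F(x)=0,\ g(x)\le0\},\tag{1.1}$$

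with smooth $f\colon\mathbb R^n\to\mathbb R$, $F\colon\mathbb R^n\to\mathbb R^s$, and $g\colon\mathbb R^n\to\mathbb R^m$. Fix $x_*\in D$. After discarding inactive constraints, we may assume that $g(x_*)=0$. Put $\Phi=(F,g)$ and

$$\mathcal A=\{\nu=(\lambda,\mu)\in\mathbb R^s\times\mathbb R^m_+\mid(\Phi'(x_*))^*\nu=0\}.\tag{1.2}$$

We call $\dim\mathcal A$ the *corank* of the constraints at $x_*$. It is zero exactly when the Mangasarian–Fromovitz constraint qualification (MFCQ) holds.

When the corank is positive, the classical multiplier rule carries no information about $f$. Informative rules based on 2-regularity were found for equality constraints by Avakov [2]; for inequality constraints, see [3]. Avakov, Arutyunov, and Izmailov [1] treated the mixed problem (1.1), and further extensions appear in [4–6]. The first-order condition of [1, Theorem 3] requires a separate set of multipliers for every critical direction $h$ in a cone $H_2(x_*)$ given by linear and quadratic relations.

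We ask how far this condition can be simplified. Under the MFCQ, the gradients $f'(x_*)$ satisfying it form a polyhedral cone. For 2-regular equality constraints, they form a linear subspace, since $H_2(x_*)$ is then symmetric. One might hope that some such structure survives in the mixed case. One might also hope to reach a 2-regular system of small corank by adding variables and inequalities. We show that neither is possible in general.

Call a cone $N\subset\mathbb R^d$ *proper* if it is closed, convex, and pointed and has nonempty interior. Let $\pi\colon\mathbb R^n\to\mathbb R^d$ be linear. We say that the constraints, together with $\pi$, *realize* $N$ if

$$N=\{l\mid\langle l,\pi h\rangle\ge0\ \ \forall\,h\in T_D(x_*)\},\qquad T_D(x_*)\cap\ker\pi=\{0\},\tag{1.3}$$

where $T_D(x_*)$ is the contingent cone. For objectives with $f'(x_*)=\pi^*l$, the inclusion $l\in N$ is then necessary for a local minimum, and $l\in\operatorname{int}N$ is sufficient. At a 2-regular point, $l\in N$ is precisely the condition of [1, Theorem 3]. Let $r(N)$ be the least corank of a 2-regular realization of $N$, with no bounds on $n$, $s$, or $m$.

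For $d\ge3$, we prove the following.

1. Every proper semialgebraic cone has a 2-regular realization by homogeneous quadratic equations and one linear inequality. Over all such cones in $\mathbb R^d$,
$$\frac{d^2}{27}\le\max_N r(N)\le(d+2)(3d-1)\tag{1.4}$$
(Theorems 1 and 2).
2. The quadratic growth is caused by 2-regularity. Without this requirement, corank $3d-1$ always suffices (Theorem 1).
3. If the dual of $N$ is the cone over a convex body given by one nonsingular polynomial inequality, then $r(N)\le d+1$. An explicit cone of this kind has $r(N)\ge d$. There is also a cone in $\mathbb R^d$ with $r(N)=d$ exactly (Theorems 1 and 3, Examples 1 and 2).

The closest earlier results concern convex hulls of sets given by few quadratic constraints. These hulls have explicit descriptions for one equation on a polytope [7], for two inequalities [8], and for more inequalities under a hidden convexity assumption [9]. Known lower bounds for lifted descriptions, such as [10–12], concern convex lifts, while the lifts in (1.3) may be nonconvex. The usual reduction of polynomial equations to quadratic ones uses one equation per multiplication, so its size grows with the degree. The upper bound in (1.4) depends on $d$ alone. We know of no earlier version of either bound in (1.4).

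Both lower bounds start from the multipliers of [1] and use the symmetry of $\Phi''(x_*)$. The first resembles the slack factorizations of [12]. It leads to a relation between cubic and quadratic forms of the kind studied by Landsberg [13] for varieties cut out by quadrics. The second parametrizes critical points by multipliers, as in [14], and then applies the gonality estimate of [15].

We write $|\cdot|$ for the Euclidean norm, $N^*=\{\xi\mid\langle l,\xi\rangle\ge0\ \forall\,l\in N\}$ for the dual cone, and $\partial S$ for the boundary of $S$. The vectors $e_i$ form the standard basis. For a compact convex set $B\subset\mathbb R^{d-1}$, let $K_B$ be the cone generated by $\{1\}\times B$. In suitable coordinates, every proper cone is $K_B$ with $0\in\operatorname{int}B$.

## 2. AUXILIARY RESULTS

The first lemma replaces a polynomial inequality of any degree in $p$ variables by $p+2$ quadratic equations, without loss of regularity.

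**Lemma 1.** *Let $P_1,\dots,P_c$ be polynomials on $\mathbb R^p$ such that $T=\{\theta\mid P_j(\theta)\ge0\ \forall\,j\}$ is nonempty and compact. There is a homogeneous quadratic mapping $F(x_0,\theta,y)$, where $x_0\in\mathbb R$ and $y$ is a finite collection of additional variables, with values in $\mathbb R^{c(p+2)}$ and with the following properties:*

(a) *$F(0,\theta,y)=0$ only for $(\theta,y)=0$;*

(b) *$T=\{\theta\mid F(1,\theta,y)=0\text{ for some }y\}$;*

(c) *if the gradients of the active $P_j$ are linearly independent at each point of $T$, then $F'$ is surjective at each nonzero zero of $F$.*

**Proof.** Let $k\ge2$ bound the degrees of the $P_j$. After rescaling $\theta$, we may assume that $\sum_{1\le|\alpha|<k}\theta^{2\alpha}\le1/4$ on $T$. Here $\alpha$ is a multi-index and $|\alpha|$ is its order. We put $x_0=1$ and homogenize at the end.

First consider one polynomial $P=P_j$. Introduce variables $x_\alpha$, $1\le|\alpha|\le k$, with $x_{e_i}=\theta_i$. Put $\eta_\alpha=x_\alpha-\theta^\alpha$, so that $\eta_\alpha=0$ for $|\alpha|\le1$. Then $\theta$ and $\eta=(\eta_\alpha)_{|\alpha|\ge2}$ are global coordinates for $x$. Put also

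$$\rho_{\alpha,i}=x_{\alpha+e_i}-\theta_ix_\alpha=\eta_{\alpha+e_i}-\theta_i\eta_\alpha,\qquad1\le|\alpha|<k,\quad1\le i\le p.$$

Telescoping along an increasing chain of multi-indices expresses $\eta_\gamma$ as a sum of terms $\theta^\beta\rho_{\alpha,i}$ with $\alpha+\beta+e_i=\gamma$. Hence the linear mapping $\eta\mapsto\rho$ is injective for every $\theta$. It also follows that $P(\theta)$ is an affine function of $x$ plus a linear combination of such terms.

In each of these terms, replace $\theta^\beta$ by $x_\beta$. This adds $\eta_\beta\rho_{\alpha,i}$, which is quadratic in $\eta$. Moreover,

$$x_\beta\rho_{\alpha,i}=(x_\beta x_{\alpha+e_i}-\theta_ix_{\alpha+\beta})-\theta_i(x_\alpha x_\beta-x_{\alpha+\beta}).$$

We therefore obtain an identity

$$P(\theta)+\omega(\theta,\eta)=B_0(x)+\sum_{i=1}^p\theta_iB_i(x).\tag{2.1}$$

Here $\omega$ is a quadratic form in $\eta$ with coefficients polynomial in $\theta$, all $B_i$ have degree at most two, and $B_1,\dots,B_p$ vanish for $\eta=0$.

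Introduce further variables $z_0,\dots,z_p$ and the vectors

$$u'=(x_\alpha)_{1\le|\alpha|<k},\qquad u=(u',z_0),\qquad w_i=\bigl((x_{\alpha+e_i})_{1\le|\alpha|<k},\,z_i\bigr).$$

For a small $\varepsilon>0$, consider the $p+2$ quadratic equations

$$\begin{aligned}G_0&=\textstyle\sum_i|w_i|^2-|\theta|^2-\varepsilon B_0=0,\\ G_i&=2\theta_i-2\langle u,w_i\rangle-\varepsilon B_i=0,\qquad i=1,\dots,p,\\ G_{p+1}&=|u|^2-1=0.\end{aligned}\tag{2.2}$$

With $\zeta_i=z_i-\theta_iz_0$, we have $\sum_i|w_i-\theta_iu|^2=|\rho|^2+|\zeta|^2$. Thus (2.1) gives

$$G_0+\sum_{i=1}^p\theta_iG_i+|\theta|^2G_{p+1}=|\rho|^2+|\zeta|^2-\varepsilon\omega-\varepsilon P(\theta).\tag{2.3}$$

Every variable occurs in $u$ or in some $w_i$, and $\theta$ is a part of $u$. Hence the quadratic part of $G_0+2G_{p+1}$ is positive definite for $\varepsilon=0$, and so for all small $\varepsilon$. In particular, the solutions of (2.2) lie in a ball independent of small $\varepsilon$. On this ball, $|\rho|^2-\varepsilon\omega\ge\kappa|\eta|^2$ for a constant $\kappa>0$ and all small $\varepsilon$. By (2.3), every solution satisfies

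$$\kappa|\eta|^2\le\varepsilon P(\theta).\tag{2.4}$$

Now take one copy of (2.2) for each $P_j$. The copies share $\theta$ and have no other common variables. Let $F$ be the homogenization of this system. The positive definiteness above proves (a). By (2.4), every solution with $x_0=1$ has $\theta\in T$ and $\eta^j=O(\sqrt\varepsilon)$, where the superscript indicates the copy.

Return to a single copy. Choose $\delta>0$ such that $|u'|^2<1/2$ for $\theta\in T$ and $|\eta|\le\delta$. Near this set, the equations $G_1=\dots=G_{p+1}=0$ give

$$z_0=\pm\sqrt{1-|u'|^2},\qquad\zeta_i=-\frac1{2z_0}\Bigl(2\sum_{1\le|\alpha|<k}x_\alpha\rho_{\alpha,i}+\varepsilon B_i\Bigr).$$

Their Jacobian with respect to $z$ is nonsingular, because $z_0\ne0$. Note that $\zeta=0$ when $\eta=0$. After $z$ is eliminated, (2.3) turns the remaining equation $G_0=0$ into

$$\Omega_\varepsilon(\theta,\eta)-\varepsilon P(\theta)=0,\qquad\Omega_\varepsilon=|\rho|^2+|\zeta|^2-\varepsilon\omega.\tag{2.5}$$

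The function $\Omega_\varepsilon$ is smooth in $(\varepsilon,\theta,\eta)$ and vanishes together with its differential when $\eta=0$. Its Hessian in $\eta$ is positive definite at $\eta=0$, $\varepsilon=0$. Decrease $\delta$ so that $\Omega_\varepsilon(\theta,\cdot)$ is strongly convex on $|\eta|\le\delta$, uniformly in $\theta\in T$ and small $\varepsilon$.

On this ball, $\Omega_\varepsilon(\theta,\cdot)$ takes all values in a fixed interval $[0,\kappa']$ with $\kappa'>0$, and its gradient vanishes only at $\eta=0$. For small $\varepsilon$, equation (2.5) is therefore solvable for every $\theta\in T$, and all solutions of the full system have $|\eta^j|<\delta$. This proves (b).

To prove (c), suppose that a linear combination of the differentials of the $c$ equations (2.5), with coefficients $a_j$, vanishes at a solution. If $\eta^j\ne0$, differentiation in $\eta^j$ gives $a_j=0$. If $\eta^j=0$, then $P_j(\theta)=0$ and the $j$th differential is $-\varepsilon\,dP_j$. The independence assumption makes these coefficients vanish as well. ∎

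**Lemma 2.** *Let $d\ge3$, and let $B\subset\mathbb R^{d-1}$ be compact, convex, and semialgebraic, with $0\in\operatorname{int}B$. There exist a closed ball $U\subset\mathbb R^{2d-3}$ and a polynomial mapping $R=(R_0,\bar R)\colon\mathbb R^{2d-3}\to\mathbb R\times\mathbb R^{d-1}$ such that $R_0\ge1$ and*

$$\{1\}\times\partial B\subset R(U)\subset K_B.$$

**Proof.** The set $\partial B$ is a finite union of sets given by nonstrict polynomial inequalities [16, Theorem 2.7.2]. Introducing squared slack variables, we represent it as the projection of a compact real algebraic set $\Sigma$ of dimension $d-2$.

Resolve the singularities of the Zariski closure $X$ of $\Sigma$ over $\mathbb R$ [17]. Do the same for the singular locus of $X$, for the singular locus of that locus, and so on. The disjoint union of these resolutions is smooth and projective over $X$. Its real points form a compact set that maps onto $\Sigma$.

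Embed this union in $X\times\mathbb P^b$ and remove the quadric $\sum y_i^2=0$, where $y_i$ are the coordinates on $\mathbb P^b$. No real point is lost, and the result is a smooth affine variety with components of dimension at most $d-2$. A general linear projection embeds it as a closed subvariety of affine space of dimension $2d-3$ (see [18]).

Let $I\subset\mathbb R[t]$ be its ideal, $G$ a vector of generators of $I$, and $M=\{t\in\mathbb R^{2d-3}\mid G(t)=0\}$. Then $M$ is compact, and there is a polynomial mapping $\varphi$ with $\varphi(M)=\partial B$. At every point of $M$, the rank of $G'$ equals the local codimension of $M$. Consequently,

$$\operatorname{dist}(t,M)=O(|G(t)|)\quad\text{on bounded sets}.\tag{2.6}$$

By the infinitesimal lifting property of smooth algebras, the surjection $\mathbb R[t]/I^2\to\mathbb R[t]/I$ has a section that is an algebra homomorphism. The images of the coordinates give a polynomial mapping $\psi$ such that $\psi(t)=t$ on $M$ and the components of $G\circ\psi$ lie in $I^2$.

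Take a ball $U\supset M$. By (2.6), $\operatorname{dist}(\psi(t),M)=O(|G(t)|^2)$ on $U$. Hence $\operatorname{dist}(\varphi(\psi(t)),B)=O(|G(t)|^2)$ there. Since $B$ is convex and $0\in\operatorname{int}B$, a sufficiently large $C$ gives

$$\varphi(\psi(t))\in(1+C|G(t)|^2)B\qquad\forall\,t\in U.$$

The mapping $R=(1+C|G|^2,\varphi\circ\psi)$ has the required properties. ∎

The *gonality* of an irreducible complex curve is the least degree of a nonconstant rational function on it. It does not increase on passing to the image under a nonconstant map. The *covering gonality* $\operatorname{cg}(X)$ of an irreducible complex variety $X$ is the least $k$ such that a general point of $X$ lies on a curve in $X$ of gonality at most $k$. It is a birational invariant. We need the following case of [15, Theorem 1.10].

**Proposition 1.** *Let $X$ be a smooth irreducible complex projective variety, and let $\sigma\colon X\to\mathbb P^b$ be a morphism that is birational onto its image. If the canonical bundle of $X$ is $\sigma^*\mathcal O(j)$ with $j\ge0$, then $\operatorname{cg}(X)\ge j+2$.*

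By the *degree* of a complex affine algebraic set we mean the sum of the degrees of its irreducible components. A set given by $r$ quadratic equations and any number of linear ones has degree at most $2^r$. The degree does not increase on passing to the closure of a linear image. Both facts can be found in [19].

## 3. THE FIRST-ORDER CONDITION AND 2-REGULAR REALIZATIONS

In this section, derivatives without an argument are taken at $x_*$. Put

$$H_1=\{h\mid F'h=0,\ g'h\le0\},\qquad H_2=\{h\in H_1\mid\langle\nu,\Phi''[h,h]\rangle\le0\ \ \forall\,\nu\in\mathcal A\}.\tag{3.1}$$

By the Farkas lemma, a vector $h\in H_1$ belongs to $H_2$ if and only if $F'x+F''[h,h]=0$ and $g'x+g''[h,h]\le0$ for some $x$. The inequalities with $g_i'h<0$ can be omitted here, since a large multiple of $h$ can be added to $x$. Thus $H_2$ is the cone $H_2(x_*)$ of [1]. It is closed and semialgebraic.

**Definition 1** [1]. The constraints are *2-regular* at $x_*$ if, for each $h\in H_2\setminus\{0\}$, we have $\operatorname{im}F'+F''[h,H_1]=\mathbb R^s$ and the system

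$$F'\xi^1+F''[h,\xi^2]=0,\qquad g'\xi^1+g''[h,\xi^2]<0$$

has a solution $(\xi^1,\xi^2)\in\mathbb R^n\times H_1$.

In this case, $T_D(x_*)=H_2$ by [1, Corollary 1].

**Remark 1.** Let $x_*=0$, let $F$ be homogeneous quadratic, and let $g$ be linear and surjective. Then $T_D(0)=H_2=D$ and the corank is $s$. Suppose also that $g(h)<0$ and $F'(h)$ is surjective for all $h\in D\setminus\{0\}$. Then the constraints are 2-regular. Indeed, $H_1+\mathbb Rh=\mathbb R^n$ and $F''[h,h]=0$, so $F''[h,H_1]=\mathbb R^s$, and one can take $\xi^1=h$, $\xi^2=0$.

The next statement restates the first-order condition of [1].

**Proposition 2.** *Let the constraints be 2-regular at $x_*$. A vector $v$ belongs to $H_2^*$ if and only if, for each $h\in H_2\setminus\{0\}$ with $\langle v,h\rangle\le0$, there exist $\nu^1=(\lambda^1,\mu^1)\in\mathbb R^s\times\mathbb R^m_+$ and $\nu^2\in\mathcal A$ such that*

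$$v+(\Phi')^*\nu^1+(\Phi''[h])^*\nu^2=0.\tag{3.2}$$

**Proof.** If $v\in H_2^*=T_D(x_*)^*$, then $v$ is the gradient at $x_*$ of a differentiable function having a local minimum on $D$ at $x_*$ [20, Theorem 6.11]. Theorem 3 of [1] applies to this function, and its multiplier $\lambda_0$ is positive by 2-regularity. This gives (3.2). Conversely, (3.1) and (3.2) imply

$$\langle v,h\rangle=-\langle\mu^1,g'h\rangle-\langle\nu^2,\Phi''[h,h]\rangle\ge0.\tag{3.3}$$

Hence no $h\in H_2$ has $\langle v,h\rangle<0$. ∎

Both lower bounds rest on the following consequence, in which the number of inequalities no longer appears.

**Lemma 3.** *Consider a 2-regular realization of corank $r$ of a proper cone $N$.*

(a) *For each $l\in\partial N$, there is $h\in H_2$ with $\pi h\in N^*\setminus\{0\}$ and $\langle l,\pi h\rangle=0$.*

(b) *The set $H_2\setminus\{0\}$ splits into finitely many semialgebraic parts. To each part there correspond a subspace $E$ containing it and a symmetric bilinear mapping $Q\colon E\times E\to\mathbb R^r$ with the following properties. For every $h$ in the part, $Q[h,h]=0$. If, in addition, $l\in N$ and $\langle l,\pi h\rangle=0$, then there is $\lambda\in\mathbb R^r$ such that*

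$$\langle l,\pi x\rangle=\langle\lambda,Q[h,x]\rangle\qquad\forall\,x\in E.\tag{3.4}$$

**Proof.** If $\langle l,\pi h\rangle>0$ for all unit vectors $h\in H_2$, then $l\in\operatorname{int}N$ by compactness. Together with (1.3), this proves (a).

For $h\in H_2\setminus\{0\}$, put

$$E(h)=\{x\in\ker F'\mid g_i'x=0\text{ whenever }g_i'h=0\},\qquad\mathcal A(h)=\{\nu\in\mathcal A\mid\langle\nu,\Phi''[h,h]\rangle=0\}.$$

By (3.1), $\mathcal A(h)$ is a face of the polyhedral cone $\mathcal A$. The pair $(E(h),\mathcal A(h))$ therefore takes finitely many values, and it defines a semialgebraic partition.

On a given part, put $E=E(h)$. Choose $r$ vectors $\nu_1,\dots,\nu_r\in\mathcal A(h)$ spanning the linear hull of $\mathcal A(h)$, and let $Q$ have the components $\langle\nu_a,\Phi''[\cdot,\cdot]\rangle$. Then $Q[h,h]=0$.

If $l\in N$ and $\langle l,\pi h\rangle=0$, apply Proposition 2 to $v=\pi^*l$. Both terms in the middle of (3.3) must vanish. Hence $(\Phi')^*\nu^1$ annihilates $E$ and $\nu^2\in\mathcal A(h)$. Restricting (3.2) to $E$ gives (3.4). ∎

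## 4. UNIVERSALITY AND UPPER BOUNDS

**Definition 2.** A proper cone is *nonsingular* if, in some coordinates, it equals $K_B$ with $B=\{\xi\in\mathbb R^{d-1}\mid P(\xi)\ge0\}$, where $P$ is a polynomial whose gradient does not vanish at its real zeros.

**Theorem 1.** *Let $N\subset\mathbb R^d$, $d\ge3$, be a proper semialgebraic cone. Then $N$ has the following realizations by homogeneous quadratic equations and one linear inequality:*

(a) *a 2-regular realization of corank $(d+2)(3d-1)$;*

(b) *a 2-regular realization of corank $d+1$, provided that $N^*$ is nonsingular;*

(c) *a realization of corank $3d-1$, not necessarily 2-regular.*

**Proof.** Write $N^*=K_B$ with $0\in\operatorname{int}B$. Suppose that a compact set $T\subset\mathbb R^p$ is given by $c$ polynomial inequalities, and that its projection to the first $d-1$ coordinates $\xi$ contains $\partial B$ and is contained in $B$. Take $F$ from Lemma 1, and put

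$$g(x)=-x_0,\qquad x_*=0,\qquad\pi x=(x_0,\xi).$$

By Lemma 1(a), we have $x_0>0$ on $D\setminus\{0\}$. By Lemma 1(b), the convex hull of $\pi(D)$ is $K_B$. Thus (1.3) holds, and the corank is $c(p+2)$. If the active gradients are linearly independent at each point of $T$, the realization is 2-regular by Lemma 1(c) and Remark 1. It remains to choose $T$.

For (a), take $U$ and $R$ from Lemma 2 and a cone $K_0\subset K_B$ generated by $d$ linearly independent vectors. Put

$$T=\{(\xi,\tau,t)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{2d-3}\mid t\in U,\ \tau\ge0,\ (1,\xi)-\tau R(t)\in K_0\}.$$

Here $p=3d-3$ and $c=d+2$. On $T$ we have $(1,\xi)\in K_B$, that is, $\xi\in B$. Every $\xi\in\partial B$ occurs, with $\tau=1$.

For fixed $t$, the mapping $(\xi,\tau)\mapsto y=(1,\xi)-\tau R(t)$ is an affine bijection, and $\tau=(1-y_0)/R_0(t)$. It takes the last $d+1$ inequalities to the facet inequalities of the simplex $\{y\in K_0\mid y_0\le1\}$. Hence $T$ is compact, and the active ones among these inequalities have independent gradients in $(\xi,\tau)$. The inequality defining $U$ depends only on $t$ and has nonzero gradient when active. This gives the required independence.

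For (b), take $T=B$, so that $p=d-1$ and $c=1$.

For (c), write $U=\{t\mid P_U(t)\ge0\}$ with quadratic $P_U$. Define $T$ by the single inequality

$$-(P_U(t)-\tau^2)^2-|R_0(t)\xi-\bar R(t)|^2\ge0.$$

This set is compact and has the required projection by Lemma 2. Here $p=3d-3$ and $c=1$. ∎

One inequality is the fewest possible in (a) and (b), because $H_2^*$ is a subspace when $m=0$.

Theorem 1 also restricts attempts to remove $h$ from (3.2). Call a multiplier rule *semidefinite* if, for fixed constraints, it asks for finitely many multipliers satisfying finitely many equations and linear matrix inequalities that are jointly affine in the multipliers and in $f'(x_*)$. The Karush–Kuhn–Tucker conditions are of this kind.

**Corollary 1.** *There are 2-regular constraints with $m=1$ for which the condition of* [1, Theorem 3] *is not equivalent to any semidefinite rule.*

**Proof.** The cone $N$ of nonnegative ternary sextic forms is proper and semialgebraic. By [10], it is not the projection of a set given by linear matrix inequalities. Apply Theorem 1(a) to $N$. Substituting $f'(x_*)=\pi^*l$ into a semidefinite rule would represent $N$ as such a projection. ∎

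## 5. A QUADRATIC LOWER BOUND

**Theorem 2.** *For every $d\ge3$, there is a proper semialgebraic cone $N\subset\mathbb R^d$ with $r(N)\ge d^2/27$.*

**Proof.** Put $c=\lfloor d/3\rfloor$ and $k=d-1-c$. Let $p_1,\dots,p_c$ be cubic forms on $\mathbb R^k$, to be chosen below. Take $C$ so large that the functions $\varphi_j(w)=C|w|^2+p_j(w)$ are strictly convex on the closed unit ball, and take $C'$ larger than all their values there. Put

$$B=\{(w,y)\in\mathbb R^k\times\mathbb R^c\mid|w|\le1,\ \varphi_j(w)\le y_j\le C'\ \ \forall\,j\},\qquad N=K_B^*.$$

This cone is proper and semialgebraic. Consider any 2-regular realization of it, of corank $r$.

For $|w|<1$, define $l^j(w)\in\mathbb R^d$ by

$$\langle l^j(w),(1,\tilde w,y)\rangle=y_j-\varphi_j(w)-\varphi_j'(w)(\tilde w-w).$$

By convexity, $l^j(w)\in N$. By strict convexity, $\sum_jl^j(w)$ vanishes on $K_B$ exactly along the ray through $(1,w,\varphi(w))$. Lemma 3(a), applied to this sum, gives

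$$h(w)\in H_2,\qquad\pi h(w)=(1,w,\varphi(w)).$$

Every $l^j(w)$ annihilates $\pi h(w)$. Lemma 3(b) thus provides multipliers $\lambda^j(w)\in\mathbb R^r$, $j=1,\dots,c$, all for the same direction $h(w)$.

The mappings $h$ and $\lambda^j$ can be chosen semialgebraic, and a semialgebraic mapping is smooth on a dense open set (see [16]). Hence there is an open ball on which these mappings are smooth and $h(w)$ stays in one part of the partition. For $w,\tilde w$ in this ball, substitute $x=h(\tilde w)$ into (3.4):

$$\varphi_j(\tilde w)-\varphi_j(w)-\varphi_j'(w)(\tilde w-w)=\langle\lambda^j(w),Q[h(w),h(\tilde w)]\rangle.\tag{5.1}$$

Let $\bar w$ be the center of the ball, and put $w=\bar w-z$, $\tilde w=\bar w+z$. We compare the terms of degree three in $z$. On the left-hand side of (5.1), this term is $2p_j(z)-6p_j(z)=-4p_j(z)$.

On the right-hand side, put $\Delta=h(\tilde w)-h(w)=2h'(\bar w)z+O(|z|^3)$. Since $Q$ is symmetric and $Q[h(w),h(w)]=Q[h(\tilde w),h(\tilde w)]=0$, we have

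$$Q[h(w),h(\tilde w)]=-\tfrac12Q[\Delta,\Delta]=-2b(z)+O(|z|^4),\qquad b(z)=Q[h'(\bar w)z,h'(\bar w)z].$$

This expansion has no cubic term. The cubic term on the right-hand side of (5.1) is therefore $2\langle(\lambda^j)'(\bar w)z,b(z)\rangle$. It follows that

$$p_j(z)=\sum_{a=1}^r\ell_{ja}(z)\,b_a(z),\qquad j=1,\dots,c,\tag{5.2}$$

where the $\ell_{ja}$ are linear forms and the quadratic forms $b_1,\dots,b_r$ do not depend on $j$.

The tuples of the form (5.2) constitute a polynomial image of a space of dimension $r\bigl(k(k+1)/2+ck\bigr)$. The space of all tuples $(p_1,\dots,p_c)$ has dimension $ck(k+1)(k+2)/6$. For each of the finitely many $r$ that make the first dimension smaller than the second, the image has measure zero. Choose the tuple outside these images. Then every 2-regular realization of $N$ satisfies

$$r\ge\frac{c(k+1)(k+2)}{3(k+1+2c)}=\frac{c(d-c)(d-c+1)}{3(d+c)}\ge\frac{d^2}{27}.$$

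For the last inequality, note that $9c(d-c)(d-c+1)-d^2(d+c)$ equals $18c^2$, $21c^2+8c-1$, or $24c^2+14c-8$ when $d=3c$, $3c+1$, or $3c+2$, respectively. All three are positive for $c\ge1$. ∎

Theorems 1(a) and 2 prove (1.4). Theorems 1(c) and 2 give the following limit on restoring 2-regularity by reformulation.

**Corollary 2.** *For every $d\ge3$, there is a system of $3d-1$ homogeneous quadratic equations and one linear inequality that realizes a proper cone in $\mathbb R^d$ all of whose 2-regular realizations have corank at least $d^2/27$.*

## 6. A LOWER BOUND FOR NONSINGULAR CONES

The proof of Theorem 2 uses boundary points of $N^*$ with many supporting hyperplanes. A nonsingular cone has no such points except the origin. A different argument shows that Theorem 1(b) can be improved by at most one.

**Theorem 3.** *Let $N\subset\mathbb R^d$, $d\ge3$, be a proper cone. Suppose that a nonempty open subset of $\partial N$ lies in the cone over an irreducible complex hypersurface $\Gamma\subset\mathbb P^{d-1}$ with $\operatorname{cg}(\Gamma)>2^{d-1}$. Then every 2-regular realization of $N$ has corank at least $d$.*

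**Proof.** Suppose that there is a 2-regular realization of corank $r\le d-1$. All pairings below are extended bilinearly to complex vectors. Fix $e\in\operatorname{int}N^*$ and work in the affine chart $\langle l,e\rangle=1$, keeping the letter $\Gamma$ for the affine part of the hypersurface. The set $\partial N\cap\Gamma$ has real dimension $d-2$, so it is Zariski dense in $\Gamma$.

For each $l$ in this set, Lemma 3 gives one of finitely many pairs $(E,Q)$, a vector $h$ with $\pi h\ne0$, and a multiplier $\lambda$. If $\lambda=0$, then $l$ annihilates the nonzero subspace $\pi E$. Such $l$ lie in finitely many hyperplanes. They can be discarded, because $\operatorname{cg}(\Gamma)>1$ and so $\Gamma$ is not a hyperplane. For each remaining $l$, rescale $h$ and $\lambda$ reciprocally so that one coordinate of $\lambda$ equals $1$.

A single pair $(E,Q)$ and a single coordinate, say $\lambda_1$, serve for a Zariski dense set of $l$. Consider the complex algebraic set

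$$Z=\bigl\{(\lambda,h,l)\in\mathbb C^r\times E_{\mathbb C}\times\mathbb C^d\bigm|\lambda_1=1,\ \langle l,e\rangle=1,\ Q[h,h]=0,\ \text{(3.4) holds}\bigr\}.$$

One of its irreducible components, $Z_0$, contains the triples just constructed for a Zariski dense subset of $\Gamma$. In particular, $\pi h\ne0$ at a general point of $Z_0$.

We claim that $l\in\Gamma$ everywhere on $Z_0$. By (3.4), we have $\langle l,\pi h\rangle=0$ on $Z_0$. On the tangent space at a smooth point,

$$\langle l,\pi\,dh\rangle=\langle\lambda,Q[h,dh]\rangle=0,$$

because $Q[h,h]$ vanishes identically. Hence $\langle dl,\pi h\rangle=0$, and also $\langle dl,e\rangle=0$.

When $\pi h\ne0$, the vectors $\pi h$ and $e$ are independent, since $l$ annihilates the first and not the second. Thus the projection of $Z_0$ to the $l$-space has dimension at most $d-2$. Its closure is irreducible and contains $\Gamma$, so it equals $\Gamma$, as claimed.

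Let $Y$ and $\Lambda$ be the closures of the projections of $Z_0$ to the $(\lambda,l)$-space and to the $\lambda$-space. For fixed $\lambda$, the fiber of $Z$ is given by linear equations and $r$ quadratic ones. Its degree is at most $2^r$, whatever the dimension of $E$.

For general $\lambda\in\Lambda$, the fiber of $Z_0$ is a union of components of the fiber of $Z$, and the fiber $Y_\lambda\subset\Gamma$ is the closure of its linear projection. Therefore, the general fiber $Y_\lambda$ has degree at most $2^r$. It is equidimensional because $Y$ is irreducible. There are two cases.

First, let $\dim Y_\lambda>0$. A general point of $\Gamma$ lies in a general fiber $Y_\lambda$. Cutting this fiber by general hyperplanes through the point gives a curve through it of degree at most $2^r$. The gonality of a curve does not exceed its degree, so $\operatorname{cg}(\Gamma)\le2^r$.

Second, let $\dim Y_\lambda=0$. Then

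$$d-2\le\dim Y=\dim\Lambda\le r-1\le d-2.$$

Thus $\Lambda$ is the whole affine space $\{\lambda_1=1\}$, the projection $Y\to\Lambda$ has degree at most $2^r$, and $Y\to\Gamma$ is generically finite. The preimages of general lines in $\Lambda$ cover a dense open subset of $Y$ by curves of gonality at most $2^r$. Their images pass through a general point of $\Gamma$. Again, $\operatorname{cg}(\Gamma)\le2^r$.

Both cases contradict $\operatorname{cg}(\Gamma)>2^{d-1}$. ∎

**Example 1.** Let $d\ge3$, $q=2^d$, and

$$N^*=\{\xi\in\mathbb R^d\mid\xi_0\ge0,\ \xi_1^q+\dots+\xi_{d-1}^q\le\xi_0^q\}.$$

This cone is nonsingular. Its boundary lies on the smooth Fermat hypersurface $X\subset\mathbb P^{d-1}$ of degree $q$, whose canonical bundle is $\mathcal O(q-d)$.

Nonzero points of $\partial N$ define tangent hyperplanes of $X$, so they lie on the dual hypersurface $\Gamma$. The Gauss map $X\to\Gamma$ is birational. Proposition 1 gives $\operatorname{cg}(\Gamma)\ge q-d+2>2^{d-1}$. By Theorems 1(b) and 3,

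$$d\le r(N)\le d+1.$$

The next example shows that the bound in Theorem 3 is attained.

**Example 2.** Let $d\ge3$ and $q=2^d$. Take general real symmetric $q\times q$ matrices $A_1,\dots,A_d$ with $A_1$ positive definite. Put $A(l)=\sum_il_iA_i$ and $N=\{l\mid A(l)\succeq0\}$. This cone is proper, and we show that $r(N)=d$.

The boundary of $N$ lies on $\Gamma=\{\det A(l)=0\}$. Consider

$$X=\{(l,v)\in\mathbb P^{d-1}\times\mathbb P^{q-1}\mid A(l)v=0\}.$$

The corresponding incidence variety for the space of all symmetric matrices is a projective bundle over $\mathbb P^{q-1}$. It maps birationally onto the determinantal hypersurface, and $X$ is the preimage of a general linear subspace.

By Bertini's theorems, $X$ is smooth and irreducible, and $X\to\Gamma$ is birational. It is a complete intersection of $q$ divisors of bidegree $(1,1)$, so its canonical bundle is $\mathcal O(q-d,0)$. Proposition 1 and Theorem 3 give $r(N)\ge d$.

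For the reverse inequality, take a basis $l^1,\dots,l^d\in\operatorname{int}N$. Put $a=\sum_il^i$ and $S(v)=(\langle A_iv,v\rangle)_{i=1}^d$. For $x=(\xi,v)\in\mathbb R^d\times\mathbb R^q$, define

$$F(x)=\langle a,\xi\rangle\xi-S(v),\qquad g_i(x)=-\langle l^i,\xi\rangle,\qquad\pi x=\xi.$$

If $x\in D$ and $\langle a,\xi\rangle=0$, then $\xi=0$, and hence $v=0$. At every other point of $D$, we have $\xi=S(v)/\langle a,\xi\rangle\in N^*\setminus\{0\}$. At such a point $g(x)<0$, and $\partial F/\partial\xi=\langle a,\xi\rangle I+\xi a^{\mathsf T}$ is invertible.

By Remark 1, these constraints are 2-regular at zero and have corank $d$. The set $\pi(D)$ consists of the rays through the points $S(v)$, so (1.3) holds and $r(N)=d$.

Thus, for every $d\ge3$, some 2-regular system of corank $d$ realizes a cone that no 2-regular system of smaller corank realizes, regardless of its numbers of variables and inequalities.

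**Remark 2.** Both lower bounds concern finite-dimensional realizations and use the second condition in (1.3). We have not determined the best constants in (1.4), nor whether the worst case in Theorem 1(b) is $d$ or $d+1$.
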